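# The Price of Sparse Routing in Multiple-Source Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple-source adaptation asks how to combine $k$ predictors, each with risk at most $\epsilon$ on its own domain, into one predictor that is accurate on every mixture of the domains. The classical solution weights all predictors by tuned multiples of their densities and achieves risk arbitrarily close to $\epsilon$. Large ensembles, however, evaluate only the one or few highest-scoring experts. For routing to a single expert, the classical bound is $k\epsilon$. We determine the price of this sparsity in terms of the shift between the sources. If their densities are within a factor $R$ of each other, the best possible guarantee for top-$r$ routing with tuned weights is $(\ln R+O(1/\ln R))\,\epsilon$, for every fixed $r$. The upper bound uses one expert per input, holds for every nonnegative loss, and is found by local search. The lower bound uses directed graphs with no short cycles in which every small set has a common out-neighbor. Without any assumption on the densities, we improve $k\epsilon$ to essentially $(1+\ln k)\epsilon$ and show that no constant factor is possible.

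## 1 Introduction

A common way to serve heterogeneous data is to train one expert per domain and combine the experts at prediction time. The approach is used in sentiment analysis and object recognition (Hoffman et al., 2018) and in language modeling (Gururangan et al., 2022, 2023). When there are many experts, only those with the highest scores are evaluated (Shazeer et al., 2017; Fedus et al., 2022), sometimes after adding a tuned bias to each score (Wang et al., 2024).

The theory of such combinations begins with Mansour et al. (2008). For convex losses, they used Brouwer's theorem to find weights $z$ such that averaging the experts in proportion to $z_jD_j(x)$ has risk arbitrarily close to $\epsilon$ on every mixture of the source densities $D_j$. Later work treated targets that are not mixtures (Mansour et al., 2009), optimization of the weights (Hoffman et al., 2018), discriminative estimates of the scores (Cortes et al., 2021), and a convex source-free formulation (arXiv:2612.35825).

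The fixed-point argument needs every expert to receive its exact proportional share, so it does not survive truncation to the highest scores. Mansour et al. (2009) also studied a family of rules that includes choosing the expert of highest density. On mixture targets their bound for this family is $k\epsilon$. If the densities are within a factor $R$ of each other, any single expert gives $R\epsilon$. We know of no better general bounds. This leaves open whether tuning the weights can restore the guarantee $O(\epsilon)$ for sparse routing, and what the right factor is if it cannot.

We answer both questions. Let $\Gamma_r(R)$ be the best factor that can be guaranteed with at most $r$ active experts. For every $r\ge1$ and $R>1$, we prove
$$
\frac{R\ln R}{R-1}\;\le\;\Gamma_r(R)\;\le\;\frac{\ln R+\sqrt{\ln^2R+4}}{2}. \tag{1}
$$
Both sides equal $\ln R+O(1/\ln R)$ as $R\to\infty$, and both equal $1+\frac12\ln R+O(\ln^2R)$ as $R\to1$.

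Our contributions are the following. (i) We give a local search that approaches the upper bound in (1) with one active expert, for an arbitrary nonnegative loss. A variant approaches the factor $1+\ln k$ for arbitrary densities. (ii) We prove the lower bound in (1). In the worst case, a fixed number of active experts therefore gains almost nothing over one. (iii) We bound the dependence on the number of sources. Single-expert routing can lose a factor $\Omega(\ln\ln k/\ln\ln\ln k)$, while for fixed $R$, activating $O(\ln k)$ experts brings the factor arbitrarily close to one.

## 2 Background

**Multiple-source adaptation.** Let $D_1,\dots,D_k$ be probability densities on $\mathcal X$ with respect to a measure $\nu$. Integrals over $\mathcal X$ are taken against $\nu$. Given a target function $f$ and a loss $L\ge0$, the risk of a predictor $h$ under a density $D$ is
$$
\mathcal L(D,h)=\int L(h(x),f(x))\,D(x).
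$$
Source $j$ comes with an expert $h_j$. We write $\ell_j(x)=L(h_j(x),f(x))$ and assume that, for some $\epsilon>0$,
$$
\int \ell_jD_j\le\epsilon\qquad\text{for all }j\in[k]. \tag{2}
$$
The target density is an unknown mixture $D_\lambda=\sum_j\lambda_jD_j$. Risk is linear in the density, so the worst target risk is
$$
\mathcal L_{\max}(h):=\max_\lambda\mathcal L(D_\lambda,h)=\max_{j}\mathcal L(D_j,h).
$$

**Distribution-weighted combination.** The rule of Mansour et al. (2008) is
$$
h_z(x)=\frac{\sum_jz_jD_j(x)h_j(x)}{\sum_jz_jD_j(x)}.
$$
For bounded, continuous, convex losses and any $\delta>0$, they show that a slightly smoothed version satisfies $\mathcal L_{\max}\le\epsilon+\delta$ for some $z$. The weights may depend on the sources and on $f$, but not on $\lambda$. We allow the same dependence.

## 3 Method and Framework

**Sparse routing.** Fix a nonzero $z\in[0,\infty)^k$, an integer $s\ge1$ and an exponent $\beta\ge1$. Expert $j$ has score $z_jD_j(x)$. Let $T(x)$ contain the $s$ experts with the highest scores, with ties broken by index. The top-$s$ rule is
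$$
h_{z,s,\beta}(x)=\sum_{j\in T(x)}\pi_j(x)h_j(x),\qquad
\pi_j(x)=\frac{(z_jD_j(x))^\beta}{\sum_{i\in T(x)}(z_iD_i(x))^\beta}.
$$
We call $\pi_j(x)$ the share of expert $j$, and set it to zero outside $T(x)$. If all scores vanish, the rule uses $h_1$.

This is top-$s$ softmax gating with logits $\ln D_j(x)+\ln z_j$ and inverse temperature $\beta$. Taking $s=k$ and $\beta=1$ recovers $h_z$. For $s=1$ the exponent plays no role, and we write $h_z^{\rm top}$.

**Measuring the shift between sources.** An instance has *shift at most $R$* if $D_i(x)\le R\,D_j(x)$ for all $i,j,x$. Equivalently, all pairwise Rényi divergences of order infinity are at most $\ln R$.

**The price of sparsity.** We define
$$
\Gamma_r(R)=\sup\ \inf_{z,\ s\le r,\ \beta\ge1}\ \frac{\mathcal L_{\max}(h_{z,s,\beta})}{\epsilon}.
$$
The supremum is over instances with any number of sources, shift at most $R$, a convex loss, and experts satisfying (2). We denote the lower and upper bounds in (1) by $V(R)$ and $U(R)$. Note that $U=U(R)$ is the positive solution of $U-1/U=\ln R$.

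## 4 Guaranteed Adaptation with One Active Expert

### 4.1 Upper Bound Using the Shift

We state the guarantee first, then prove the lemma on which it rests.

**Theorem 4.1.** *Suppose the shift is at most $R$ and the loss is nonnegative. For every $\gamma>0$ there is a vector $z$, with at most $1+R/\gamma$ nonzero entries, such that*
$$
\mathcal L_{\max}(h_z^{\rm top})\le\big(U(R)+\gamma\big)\,\epsilon .
$$
*It is reached by a local search with at most $R/\gamma$ moves.*

The search minimizes an auxiliary potential in place of the objective, as in the non-oblivious local search of Khanna et al. (1998). Let $w(x)$ be the selected expert, and put
$$
M(x)=\max_iz_iD_i(x),\qquad \bar D(x)=\max_iD_i(x).
$$
We ignore points where $\bar D=0$. For $p\in(0,1]$, the potential is
$$
\Psi(z)=\int \ell_{w}\,M^p\bar D^{1-p}.
$$
Fix a source $j$, and let $\kappa=M/D_j$, with $\kappa=\infty$ where $D_j=0$. Expert $j$ takes over the point $x$ once its weight exceeds $\kappa(x)$. Define
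$$
G(t)=\int_{\kappa<t}\ell_w\,M^p\bar D^{1-p},\qquad
K(t)=t^p\int_{\kappa<t}\ell_j\,D_j^p\bar D^{1-p}.
$$
These quantities are finite if $p=1$ or if the shift is bounded.

**Lemma 4.2.** *In either of these cases,*
$$
\mathcal L(D_j,h_z^{\rm top})\le\int_0^\infty G(t)\,p\,t^{-p-1}\,dt. \tag{3}
$$
*Moreover, $G(t)=0$ for $t\le z_j$. For almost every $t>z_j$, raising $z_j$ to $t$ decreases $\Psi$ by exactly $G(t)-K(t)$.*

*Proof.* By Tonelli's theorem, the right side of (3) equals
$$
\int\ell_wM^p\bar D^{1-p}\kappa^{-p}=\int\ell_wD_j^p\bar D^{1-p}\ge\int\ell_wD_j .
$$
The second claim follows from $\kappa\ge z_j$.

For all but countably many $t$, the set $\{\kappa=t\}$ is null. Fix such a $t>z_j$ and raise $z_j$ to $t$. On $\{\kappa>t\}$, neither $w$ nor $M$ changes. On $\{\kappa<t\}$, the selected expert is now $j$ and the maximum score is $tD_j$. Thus the contribution $G(t)$ to $\Psi$ is replaced by $K(t)$. $\square$

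*Proof of Theorem 4.1.* Write $U=U(R)$ and set $p=U/(1+U)$. From $\ln R=U-1/U$ we obtain
$$
1+p\ln R=U,\qquad p=(1-p)U. \tag{4}
$$
The search runs over vectors $z\in[0,1]^k$ with $\max_iz_i=1$, starting at the basis vector $e_1$. A move either raises one coordinate to a value at most $1$, or replaces $z$ by a basis vector. We make any move that decreases $\Psi$ by at least $\delta=\gamma\epsilon R^{-p}$, and stop when none exists.

Initially $\Psi\le R^{1-p}\epsilon$, and $\Psi$ is nonnegative. Hence there are at most $R/\gamma$ moves. Each adds at most one nonzero coordinate.

Consider the final $z$ and any source $j$. Put $a=\bar D/D_j\in[1,R]$. Some coordinate of $z$ equals $1$, so $M\ge\bar D/R$. Therefore $\kappa\ge a/R\ge1/R$, and $G(t)=0$ for $t\le1/R$. Lemma 4.2 and the stopping condition give
$$
G(t)\le K(t)+\delta\le t^p\int_{a/R<t}\ell_jD_j\,a^{1-p}+\delta
\qquad\text{for almost every }t\in(1/R,1].
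$$
The move to $e_j$ is not taken either, so
$$
G(t)\le\Psi(z)\le\Psi(e_j)+\delta=\int\ell_jD_j\,a^{1-p}+\delta\qquad\text{for }t>1 .
$$
Substituting both bounds into (3) yields
$$
\mathcal L(D_j,h_z^{\rm top})\le\int\ell_jD_j\;a^{1-p}\Big(1+p\ln\frac Ra\Big)+\delta R^p .
$$
With $y=(1-p)\ln a$, the identities (4) give
$$
a^{1-p}\Big(1+p\ln\frac Ra\Big)=U\,e^y(1-y)\le U .
$$
By (2), the risk is at most $U\epsilon+\gamma\epsilon$. $\square$

### 4.2 Upper Bound for Arbitrary Sources

The same lemma applies when the densities have unbounded ratios or different supports.

**Theorem 4.3.** *For arbitrary source densities, any nonnegative loss and any $\gamma>0$, there is $z\in[1,k]^k$ such that*
$$
\mathcal L_{\max}(h_z^{\rm top})\le(1+\ln k+\gamma)\,\epsilon .
$$
*It is reached by at most $k/\gamma$ increases of single coordinates.*

*Proof.* Take $p=1$ and start at $z=(1,\dots,1)$, where $\Psi\le\sum_i\int\ell_iD_i\le k\epsilon$. Raise a coordinate to a value at most $k$ whenever this decreases $\Psi$ by at least $\gamma\epsilon$. There are at most $k/\gamma$ such moves.

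At the end, fix $j$. We have $G(t)=0$ for $t\le1$, and $G(t)\le\Psi\le k\epsilon$ for all $t$. Since $K(t)\le t\epsilon$, we also have $G(t)\le(t+\gamma)\epsilon$ for almost every $t\in(1,k]$. By (3),
$$
\mathcal L(D_j,h_z^{\rm top})\le\epsilon\int_1^k\frac{t+\gamma}{t^2}\,dt+k\epsilon\int_k^\infty\frac{dt}{t^2}\le(\ln k+\gamma+1)\epsilon.\qquad\square
$$

**Discussion.** Raising the weight of expert $j$ removes errors of other experts and exposes errors of $j$. At a local optimum, each multiplicative scale of $\kappa$ contributes only $O(\epsilon)$ to the risk on $D_j$. The logarithms in the two theorems count the relevant scales. The next section shows that paying for every scale between $1/R$ and $1$ can be unavoidable, however the weights are chosen.

## 5 Price of Routing to $r$ Experts

**Theorem 5.1.** *Let $R>1$, $r\ge1$ and $\eta\in(0,1)$, and put $N=\lceil r^2R\,V(R)/\eta^2\rceil$. For every $k\ge\exp(N^{10N+1})$ there is an instance with $k$ sources, shift at most $R$, $\{0,1\}$-valued experts and the absolute loss, such that*
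$$
\mathcal L_{\max}(h_{z,s,\beta})\ge(1-\eta)\frac{R}{R-1}(\ln R-\eta)\,\epsilon
$$
*for all $z$, all $s\le r$ and all $\beta\ge1$.*

Letting $\eta\to0$ here and $\gamma\to0$ in Theorem 4.1 proves (1). The construction needs the following graphs.

**Lemma 5.2.** *For all integers $N\ge2$ and $k\ge\exp(N^{10N+1})$, there is a directed graph on $[k]$ with no directed cycle of length at most $N$, in which every set of at most $N$ vertices has a common out-neighbor.*

The existence of graphs with these two properties is due to Anbalagan et al. (2015), who derived it from a theorem of Haight (1973). They used the graphs to show that well-supported Nash equilibria need large supports. We borrow their idea of excluding small solutions in this way. Appendix A gives a direct construction with the stated size.

*Proof of Theorem 5.1.* The proof has four steps.

**Step 1 (the instance).** Take the graph of Lemma 5.2, with one source per vertex. Source $i$ owns an interval of points $(i,a)$, for $a\in[1,R]$, and a private point $x_i$. The measure $\nu$ gives mass $\eta$ to $x_i$. On each interval it equals
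$$
c\,\frac{da}{a^2},\qquad c=(1-\eta)\frac R{R-1}.
$$
The points owned by one source thus have total mass $1$. Define unnormalized densities $d_j$ as follows.

| | $j=i$ | $i\to j$ | all other $j$ |
|---|---|---|---|
| $d_j(i,a)$ | $1$ | $a$ | $a/R$ |
| $d_j(x_i)$ | $1$ | $1/R$ | $1/R$ |

At each point, these values are within a factor $R$ of each other.

Let $S_j=\int d_j$ and $S=\frac R{R-1}\max_jS_j$. Add one more point, of mass $1$, at which $d_j=S-S_j\in[S/R,S]$. Then $D_j=d_j/S$ are probability densities with shift at most $R$.

Set $f=0$. Let $h_i$ equal $1$ on the points owned by $i$ and $0$ elsewhere. Then (2) holds with equality for $\epsilon=1/S$. At a point owned by $i$, the loss of the combined predictor is the share $\pi_i$.

**Step 2 (few weights can be large).** Fix $z,s,\beta$. Write $z_{(1)}\ge z_{(2)}\ge\cdots$ for the ordered weights, scaled so that $z_{(1)}=1$. Put
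$$
\theta=\frac\eta r,\qquad \tau=\frac1R\max\{z_{(s)},\theta^{1/\beta}\},\qquad A=\{i:z_i>\tau\}.
$$
Let $i\in A$. At $x_i$, its unnormalized score is $z_i$, and every other expert $j$ has score $z_j/R\le1/R$. Such an expert can match or exceed $z_i$ only if $z_j>z_{(s)}$, which holds for at most $s-1$ experts. Hence $i\in T(x_i)$. Since $z_i^\beta>\theta R^{-\beta}$,
$$
\pi_i(x_i)\ge\frac{\theta}{\theta+s-1}\ge\frac{\eta}{r^2}.
$$
The private points therefore contribute at least $|A|\,\eta^2\epsilon/(r^2R)$ to the risk on every source. If $|A|>N$, this exceeds $V(R)\epsilon$ and we are done.

Assume now that $|A|\le N$. The subgraph induced by $A$ is acyclic. List its vertices as $i_1,\dots,i_n$ so that all its edges point forward. Let $j^*$ be a common out-neighbor of $A$.

**Step 3 (the contribution of one interval).** For a nonzero $y\in[0,\infty)^k$, define
$$
F(y)=\frac1\beta\ln\sum_{m=1}^s y_{(m)}^\beta .
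$$
Suppose one coordinate equals $v>0$ and the others, in order, are $b_1\ge b_2\ge\cdots$. Except at $v=b_s$, the share of that coordinate is
$$
\frac{v^\beta}{v^\beta+b_1^\beta+\dots+b_{s-1}^\beta}\;\mathbf 1\{v>b_s\}=v\,\frac{\partial F}{\partial v}. \tag{5}
$$
This expression is nonincreasing in every other coordinate. Also, $F$ is continuous and piecewise smooth in $v$.

For $t=1,\dots,n+1$, let
$$
y^t_j=\begin{cases}z_j,& j\in\{i_t,\dots,i_n\},\\ \max\{z_j/R,\tau\},&\text{otherwise}.\end{cases}
$$
Consider $i=i_t$ and a point $(i,a)$. Dividing all unnormalized scores by $a$ leaves the shares unchanged. The score of $i$ becomes $v=z_i/a$. Every competitor $j$ then has score at most $y_j^{t+1}$:

- If $i\to j$ and $j\in A$, then $j$ appears later in the list, and its score is $z_j=y_j^{t+1}$.
- If $i\to j$ and $j\notin A$, its score is $z_j\le\tau\le y_j^{t+1}$.
- Otherwise its score is $z_j/R\le y_j^{t+1}$.

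Thus, for almost every $a$, the share $\pi_i(i,a)$ is at least (5) evaluated against the other coordinates of $y^{t+1}$.

As $a$ ranges over $[1,R]$, the value $v$ ranges over $[z_i/R,z_i]$, which contains $[y_i^{t+1},y_i^t]$. The vectors $y^t$ and $y^{t+1}$ differ only in coordinate $i$. Since $d_{j^*}(i,a)=a$, this interval contributes
$$
c\,\epsilon\int_1^R\pi_i(i,a)\,\frac{da}a\;\ge\;c\,\epsilon\,\big(F(y^t)-F(y^{t+1})\big) \tag{6}
$$
to the risk on $D_{j^*}$.

**Step 4 (telescoping).** Summing (6) over $t$ gives
$$
\mathcal L(D_{j^*},h_{z,s,\beta})\ge c\,\epsilon\,\big(F(y^1)-F(y^{n+1})\big).
$$
We have $y^1\ge z$ coordinatewise, so $F(y^1)\ge F(z)$. The $s$ largest entries of $y^{n+1}$ are $R^{-1}\max\{z_{(m)},\theta^{1/\beta}\}$, for $m\le s$. Using $\sum_{m\le s}z_{(m)}^\beta\ge1$ and $\beta\ge1$, we obtain
$$
F(y^{n+1})\le-\ln R+\frac1\beta\ln\Big(\sum_{m\le s}z_{(m)}^\beta+s\theta\Big)\le F(z)-\ln R+\eta .
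$$
The risk on $D_{j^*}$ is therefore at least $c\,(\ln R-\eta)\,\epsilon$. $\square$

**Remark.** The theorem concerns routing to the highest scores. A randomized rule that samples one expert in proportion to $z_jD_j(x)$ can attain expected risk $\epsilon$; see (7) in Appendix C.

## 6 Theoretical Analysis

We now examine how the price depends on the loss and on the number of sources.

**Zero-one and squared losses.** For $r=1$, all predictions in Theorem 5.1 lie in $\{0,1\}$. The zero-one, squared and absolute losses then coincide. Hence (1) holds for single-expert routing under each of these losses separately.

**Cross-entropy loss.** In Theorem 5.1, let expert $i$ give the correct label probability $1-q$ on its own points and probability $1$ elsewhere. Its risk is $-\ln(1-q)/S$. At a point owned by $i$, the combination has loss $-\ln(1-q\pi_i)\ge q\pi_i$. Letting $q\to0$ shows that (1) also holds for cross-entropy, for every $r$.

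**Number of sources.** Following a single path in the graph gives a better dependence on $k$ when $r=1$. The proof is in Appendix B.

**Proposition 6.1.** *For every sufficiently large $k$, there is an instance with $k$ sources and the zero-one loss on which every $z$ satisfies*
$$
\mathcal L_{\max}(h_z^{\rm top})\ge\Omega\Big(\frac{\ln\ln k}{\ln\ln\ln k}\Big)\,\epsilon .
$$

**A growing number of active experts.** For fixed $R$ and $\eta$, Theorem 5.1 applies up to a value of $r$ of order $\sqrt{\ln\ln k/\ln\ln\ln k}$. In the other direction, logarithmically many active experts remove the price. The proof is in Appendix C.

**Proposition 6.2.** *Suppose the loss is convex and the shift is at most $R$. For every $\gamma\in(0,1]$ there are $z$ and $s=O\big(R\gamma^{-2}\ln(2kR/\gamma)\big)$ such that $\mathcal L_{\max}(h_{z,s,1})\le(1+4\gamma)\epsilon$.*

## 7 Conclusion and future works

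We determined the worst-case price of top-$r$ routing, as a function of the shift, up to an additive term that vanishes as the shift grows. Tuning one weight per source reduces the known factors $R$ and $k$ to their logarithms. No fixed number of active experts avoids the factor $\ln R$.

Our bounds in terms of $k$ alone do not match: for one active expert, the price lies between $\Omega(\ln\ln k/\ln\ln\ln k)$ and $1+\ln k$. The hard instances have very many sources and very small $\epsilon$, so better bounds may hold at moderate values of these parameters. The price for the squared loss with $r\ge2$ also remains open.

## Appendix A. Graph Construction

We prove Lemma 5.2. As in Ruzsa's (2016) proof of Haight's theorem, we repeatedly append coordinates that exclude the next family of short relations.

Start with the complete loopless directed graph on $N+1$ vertices. Every set of at most $N$ vertices has a common out-neighbor, and every cycle has length at least $2$.

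Suppose a graph on a vertex set $W$ has this out-neighbor property and no cycle shorter than $m$. We construct a graph with the same property and no cycle shorter than $2m$.

**Colorings.** Let $n=\lceil2mN^{2m}\ln(N|W|)\rceil$. We claim that there are maps $P_v:[n]\to[N]$, for $v\in W$, with the following property. For any $t<2m$ distinct vertices $v_1,\dots,v_t$ and any colors $c_1,\dots,c_t$, some $\xi\in[n]$ satisfies $P_{v_u}(\xi)=c_u$ for all $u$.

Choose all values independently and uniformly. There are fewer than $(N|W|)^{2m}$ requirements, and each fails with probability at most $\exp(-nN^{-2m})$. A union bound proves the claim.

**The new graph.** Its vertex set is $W'=W\times(\mathbb Z/2m\mathbb Z)^n$. There is an edge $(u,g)\to(v,g')$ if $u\to v$ and, for some color $c$,
$$
g'(\xi)=g(\xi)+1\qquad\text{whenever }P_v(\xi)=c .
$$

**Common out-neighbors.** Take vertices $(u_c,g_c)$, for $c\in[N]$, with repetitions allowed. Choose a common out-neighbor $v$ of the $u_c$, and set $g'(\xi)=g_{P_v(\xi)}(\xi)+1$. Then $(u_c,g_c)\to(v,g')$ for every $c$.

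**Cycles.** Suppose the new graph has a cycle of length $t<2m$. It projects to a closed walk $v_1,\dots,v_t$ in the old graph. These vertices are distinct, since otherwise the walk would split into two closed walks, each of length at least $m$.

Let $c_u$ be a color witnessing the edge that enters the $u$th vertex. Choose $\xi$ with $P_{v_u}(\xi)=c_u$ for all $u$. Coordinate $\xi$ increases by one along every edge of the cycle. Hence $2m$ divides $t$, a contradiction.

**Size.** Put $b=\ln|W|\ge\ln(N+1)$. Then $n\le5mN^{2m}b$, and
$$
\ln|W'|=b+n\ln(2m)\le6m^2N^{2m}b\le N^{5m}b .
$$
Apply the construction for $m=2,4,\dots$, up to the largest power of two not exceeding $N$. The final graph has no cycle of length at most $N$. The values of $m$ sum to less than $2N$, so the logarithm of its size is at most $N^{10N}\ln(N+1)\le N^{10N+1}$.

To reach exactly $k$ vertices, add copies of a vertex with the same in-neighbors and out-neighbors. This preserves both properties. $\square$

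## Appendix B. Lower Bound in the Number of Sources

We prove Proposition 6.1. Let $N$ be the largest integer with $\exp(N^{10N+1})\le k$, so that $N=\Theta(\ln\ln k/\ln\ln\ln k)$.

Use the construction in Step 1 of Theorem 5.1 with this $N$, with $\eta=\frac12$ and with $R=e^{N/2}\ge2$. Before normalizing, make one change: set $d_j(x_i)=\frac12$ when $i\to j$. We show that every $z$ has worst risk at least $N\epsilon/4$.

Scale $z$ so that its maximum is $1$, attained at $i_0$. Let $i_{t+1}$ be an out-neighbor of $i_t$ of largest weight, and write $\zeta_t=z_{i_t}$. Let $n$ be the smaller of $N$ and the first index with $\zeta_n\le1/R$, taking $n=N$ if there is no such index. The vertices $i_0,\dots,i_{n-1}$ are distinct, because there are no short cycles. They have a common out-neighbor $j^*$.

Fix $t<n$. Expert $i_t$ is selected at $(i_t,a)$ whenever $a<\zeta_t/\max\{\zeta_{t+1},1/R\}$, and this threshold is at most $R$. It is also selected at $x_{i_t}$ whenever $\zeta_{t+1}<2\zeta_t$. Since $c\ge\frac12$, its points contribute at least
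$$
\epsilon\left(\frac12\ln^+\frac{\zeta_t}{\max\{\zeta_{t+1},1/R\}}+\frac14\,\mathbf 1\{\zeta_{t+1}<2\zeta_t\}\right)
$$
to the risk on $D_{j^*}$, where $\ln^+=\max\{\ln,0\}$.

If $\zeta_n\le1/R$, the logarithmic terms sum to at least $\frac\epsilon2\ln R=N\epsilon/4$.

Otherwise $n=N$, and all of $\zeta_0,\dots,\zeta_N$ exceed $1/R$. Put $\Delta_t=\log_2(\zeta_{t+1}/\zeta_t)$. The contribution of $i_t$ is at least $\epsilon(1-\Delta_t)/4$. For $\Delta_t\ge1$ this is trivial. For $0\le\Delta_t<1$ it follows from the indicator term. For $\Delta_t<0$ it follows from both terms, since $\frac12\ln2\ge\frac14$. Finally, $\sum_t\Delta_t=\log_2\zeta_N\le0$, so the total is again at least $N\epsilon/4$. $\square$

## Appendix C. Logarithmically Many Active Experts

We prove Proposition 6.2, discarding the points where all densities vanish.

**Step 1 (dense weights).** This is the fixed-point argument of Mansour et al. (2008), applied to the averaged losses. For $z$ in the simplex, put
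$$
B_j(z)=\int\frac{D_j}{D_z}\sum_iz_i\ell_iD_i .
$$
Since $D_j/D_z\le R$, these functions are continuous. They satisfy $\sum_jz_jB_j(z)\le\epsilon$.

Let $b_j(z)=\max\{B_j(z)-\epsilon,0\}$. By Brouwer's theorem, the map $z\mapsto(z+b)/(1+\|b\|_1)$ has a fixed point, at which $b=\|b\|_1z$. If $b\ne0$, then $B_j>\epsilon$ throughout the support of $z$, a contradiction. Thus
$$
B_j(z)\le\epsilon\qquad\text{for all }j. \tag{7}
$$

**Step 2 (sampling).** Draw $i_1,\dots,i_n$ independently from $z$, where $n\ge4/\gamma$, and let $\hat z$ be their empirical distribution. It has at most $s=\min\{n,k\}$ nonzero entries, so $h_{\hat z,s,1}=h_{\hat z}$.

Let $E=\{x:D_{\hat z}(x)<D_z(x)/(1+\gamma)\}$. Jensen's inequality and the bound $D_j/D_{\hat z}\le R$ give
$$
\mathcal L(D_j,h_{\hat z})\le\frac{1+\gamma}n\sum_{t=1}^nY_{tj}+H,
$$
where
$$
Y_{tj}=\int\ell_{i_t}D_{i_t}\frac{D_j}{D_z},\qquad H=\frac Rn\sum_{t=1}^n\int_E\ell_{i_t}D_{i_t}.
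$$

**Step 3 (concentration).** For each $j$, the variables $Y_{tj}$ are independent and lie in $[0,R\epsilon]$. By (7), their mean is at most $\epsilon$. By Chernoff's bound and a union bound, all $k$ averages are at most $(1+\gamma)\epsilon$, except with probability at most $k\exp(-\gamma^2n/(3R))$.

To bound $H$, fix $x$ and condition on $i_t$. The variables $D_{i_u}(x)/D_z(x)$, for $u\ne t$, are independent, lie in $[0,R]$ and have mean $1$. If $x\in E$, their sum is less than
$$
\frac n{1+\gamma}\le\Big(1-\frac\gamma4\Big)(n-1).
$$
Chernoff's bound therefore gives
$$
\mathbb E H\le R\,\epsilon\,\exp\Big(-\frac{\gamma^2(n-1)}{32R}\Big).
$$

Take $n$ to be a sufficiently large constant multiple of $R\gamma^{-2}\ln(2kR/\gamma)$. By Markov's inequality, with positive probability $H\le\gamma\epsilon$ and all $k$ averages satisfy their bounds. For such a sample,
$$
\mathcal L_{\max}(h_{\hat z})\le\big((1+\gamma)^2+\gamma\big)\epsilon\le(1+4\gamma)\epsilon.\qquad\square
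$$
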